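# Covariance-Regularized Discriminant Analysis: Exact Minimax Risk and an All-or-Nothing Threshold in the Graph Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariance-regularized discriminant analysis estimates Fisher's projection vector under the premise that the precision matrix is sparse. For $p$ features and $m$ samples, Xiong et al. [2018] reported the $\ell_2$ rate $\sqrt{p\log p/m}$ for a de-biased version of this method. We determine the minimax $\ell_2$ risk in their model, including the leading constant, and show that it has two phases in the degree $d$ of the precision graph. At low degree, the risk is that of a known covariance matrix. At high degree, it is that of a covariance matrix with no sparsity at all. For $p\ge m^{1+\epsilon}$ the change occurs at $d\asymp\sqrt{m/\log p}$. Above the threshold, a positive combination of de-biased ridge discriminants is asymptotically minimax for $p\ge m$. The main tool is a transfer lemma that carries sharp lower bounds from dense spiked models to sparse graphical models.

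## 1 Introduction

Fisher's Linear Discriminant (FLD) separates two Gaussian classes by projecting on $\beta^*=\Theta^*\delta$, where $\Theta^*$ is the common precision matrix and $\delta$ is the difference of the means. With High Dimension and Low Sample Size (HDLSS), the sample covariance matrix cannot be inverted, so some regularization is needed.

One approach assumes that $\beta^*$ is sparse and estimates it directly [Cai and Liu, 2011]. Its minimax rates are known up to constants [Cai and Zhang, 2019; Fan et al., 2019]. A second approach shrinks the sample eigenvalues, and its limiting errors can be computed by random matrix theory [Dobriban and Wager, 2018].

A third approach, Covariance-Regularized FLD [Witten and Tibshirani, 2009], uses a sparse estimate of $\Theta^*$ and allows $\delta$ and $\beta^*$ to be dense. Xiong et al. [2018] added a de-biasing step and bounded the resulting $\ell_2$ error. Their bound has no matching lower bound and is uninformative for $p\ge m$. It also leaves open how much the sparsity of $\Theta^*$ helps.

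**Our Contributions.** Let $n=\min(m,p)$.

1. When $d^2\log(mp)\ll n$, we find the exact asymptotic minimax risk. It equals the risk for known covariance (Theorem 1).
2. Our main result covers $d^2\log(ep/n)\gg n$, for both $p\ge m$ and $p\ll m$. We find the exact risk and show that the sparsity constraint does not improve even its leading constant (Theorem 2).
3. We give estimators that attain these risks with no incoherence or irrepresentability condition.

**Notations.** We write $|\cdot|_q$ for vector norms, $|\cdot|=|\cdot|_2$, $\|\cdot\|$ for the spectral norm, and $\langle A,A'\rangle=\operatorname{tr}A^\top A'$. The point mass at $x$ is $\mathbf 1_x$. The relation $\sim$ means that a ratio tends to one. Constants $C,c>0$ do not depend on $m,p,d$. The *degree* of a symmetric matrix is the largest number of nonzero off-diagonal entries in a row.

## 2 Preliminaries

This section fixes the model, recalls a fact about ridge regularization, and defines the constant that appears in Theorem 2.

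### 2.1 FLD for Binary Classification

We observe independent $x_i\sim N(\mu^*_{\ell_i},\Sigma^*)$, $i\le m$, with $m/2$ labels $\ell_i=\pm1$ of each sign. Put $\delta=\mu_+^*-\mu_-^*$, $\Theta^*=(\Sigma^*)^{-1}$ and $\beta^*=\Theta^*\delta$. The difference of sample means $\hat\delta=\bar\mu_+-\bar\mu_-$ has law $N(\delta,4\Sigma^*/m)$. It is independent of the pooled covariance matrix $S$, which has divisor $m-2$.

### 2.2 Covariance-Regularized FLD via Ridge

Suppose that the spectrum of $\Sigma^*$ lies in $[1/K,K]$ and that $|\delta|\le B$. By the HDLSS regime we mean

$$p\ge m,\qquad m/p\to y\in[0,1],\qquad b_m:=\frac{mB^2}{4Kp}\to b\in[0,\infty).\tag{1}$$

In this regime we use the normalization

$$a=K^{-2},\quad \Sigma=\Theta^{-1}=\frac{\Sigma^*}{K},\quad v=\frac{\delta}{B},\quad G=\frac{m-2}{Kp}S,\quad Y=\sqrt{\frac{m}{4Kp}}\,\hat\delta .$$

Then $aI\preceq\Sigma\preceq I$, $|v|\le1$, $\beta^*=(B/K)\Theta v$ and $Y\sim N(\sqrt{b_m}\,v,\Sigma/p)$. The matrix $pG$ is Wishart with scale $\Sigma$ and $q=m-2$ degrees of freedom. All statements about $G$ below also hold for $q=m-1$.

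For a law $H$ on $[a,1]$, define

$$M_\tau(x)=\frac1{1+y\tau x},\qquad \lambda_H(\tau)=\frac1\tau-\int sM_\tau(s)\,dH(s).$$

We use the generalized Marchenko–Pastur theorem [Rubio and Mestre, 2011, Theorem 1] in the following form. Suppose that $y>0$, that the spectral distribution of $\Sigma$ tends to $H$, and that $\lambda=\lambda_H(\tau)>0$ with $\tau>0$. Then, for deterministic matrices $A$ of bounded nuclear norm,

$$\operatorname{tr}A\big[\lambda(G+\lambda I)^{-1}-M_\tau(\Sigma)\big]\to0\quad\text{in probability}.\tag{2}$$

Write $\lambda(\tau)$ for $\lambda_H(\tau)$ when $H=\mathbf 1_1$. This is a decreasing bijection from $(0,1/(1-y))$ onto $(0,\infty)$. Let $F$ be the limiting spectral law of $G$ when $\Sigma=I$. It has mass $1-y$ at zero and density $\sqrt{(s_+-s)(s-s_-)}/(2\pi s)$ between $s_\pm=(1\pm\sqrt y)^2$.

### 2.3 A Variational Problem

Let $D(s,x)=s(1-x)+x(1-y+yx)$. For a probability measure $\nu$ on $[a,1]$, set

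$$V(\nu)=\int\frac{d\nu(x)}{x^2}-\int\frac{b\big(\int D(s,x)^{-1}d\nu(x)\big)^2}{1+b\int xD(s,x)^{-1}d\nu(x)}\,dF(s),\qquad V^*=\max_\nu V(\nu).\tag{3}$$

The maximum exists because $D\ge a^2$, so that $V$ is weakly continuous.

Define $dF_x(s)=x\,dF(s)/D(s,x)$, so that $F_1=F$. With $\zeta=y+1/\tau$ we have $\lambda(\tau)=(\zeta-y)(\zeta-1)/\zeta$, and the Marchenko–Pastur equation reads $\int dF/(s+\lambda(\tau))=1/(\zeta-1)$. For $x<1$,

$$D(s,x)=(1-x)(s+\kappa_x),\qquad \kappa_x=\frac{x(1-y+yx)}{1-x},$$

and $\kappa_x$ is the value of $\lambda$ at $\zeta=1/(1-x)$. Hence $F_x$ is a probability measure, and partial fractions give

$$\int\frac{\lambda(\tau)}{s+\lambda(\tau)}\,dF_x(s)=M_\tau(x).\tag{4}$$

For a bounded function $\phi$, put

$$r(\phi,x)=\int(\sqrt b\,\phi-1/x)^2\,dF_x+\int\phi^2\,dF .$$

Pointwise minimization in $s$ shows that $V(\nu)=\min_\phi\int r(\phi,x)\,d\nu(x)$, with minimizer

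$$\phi_\nu(s)=\frac{\sqrt b\int D(s,x)^{-1}d\nu(x)}{1+b\int xD(s,x)^{-1}d\nu(x)} .$$

**Lemma 1.** *A maximizer $\nu^*$ of $V$ has finite support. The function $\phi=\phi_{\nu^*}$ satisfies $r(\phi,x)\le V^*$ on $[a,1]$ and is a finite sum*

$$\phi(s)=c_0+\sum_{j\ge1}c_j\frac{\lambda_j}{s+\lambda_j},\qquad c_j\ge0,\quad\lambda_j>0.\tag{5}$$

**Proof.** Let $\nu_t=(1-t)\nu^*+t\mathbf 1_x$. Then $V^*\ge V(\nu_t)\ge(1-t)V^*+t\,r(\phi_{\nu_t},x)$. Letting $t\downarrow0$ gives $r(\phi,x)\le V^*$, and equality must hold on the support of $\nu^*$. The function $r(\phi,\cdot)$ is analytic on a neighborhood of $(0,1]$ and diverges at $0$. It therefore equals $V^*$ at only finitely many points of $[a,1]$.

If $b=0$, then $\phi=0$. Otherwise write $\phi=\sqrt b\,\phi_1/\phi_2$ as in its definition. The simple poles of $\phi_1$ and $\phi_2$ cancel, and $0\le\phi(\infty)<\infty$. The function $\phi_2$ is a positive constant plus a positive combination of the functions $1/(s+\kappa_x)$. So all its zeros $s_0$ are negative, with $\phi_2'(s_0)<0$.

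Choose $x_0\in(0,1)$ with $\kappa_{x_0}=-s_0$. Since $\kappa_x$ is increasing, $D(s_0,x)$ has the sign of $x-x_0$. Therefore

$$x_0\phi_1(s_0)\le\int xD(s_0,x)^{-1}d\nu^*=-1/b<0 .$$

Every residue of $\phi$ is thus positive, which proves (5). ∎

## 3 The Proposed Algorithms

We describe the estimators, then analyze their cost and their risk.

### 3.1 Estimators for the Two Phases

**Algorithm 1 (low degree).**

1. Set $\lambda=C_K\sqrt{\log(mp)/m}$ with $C_K$ large. For each $j$, minimize $|\theta|_1$ subject to $|S\theta-e_j|_\infty\le\lambda$, as in CLIME [Cai et al., 2011]. Call the solution $\hat\theta_j$, and use zero if the program is infeasible.
2. Among symmetric matrices with spectrum in $[1/K,K]$, let $\hat\Theta$ minimize $\max_j|\hat\Theta e_j-\hat\theta_j|_1$ (cf. [Yuan, 2010]).
3. Return $\hat\beta^{S}=\gamma\,\hat\Theta\hat\delta$, where $\gamma=KB^2m/(KB^2m+4p)$.

**Algorithm 2 (high degree, HDLSS).**

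1. Take $c_j,\lambda_j$ from (5). Put $\tau_0=0$, and define $\tau_j$ by $\lambda(\tau_j)=\lambda_j$.
2. Let $g_1,\dots,g_q$ be the nonzero eigenvalues of $G$. Let $\hat\lambda_j$ be the least $\lambda\ge\lambda_j$ for which the harmonic mean of the numbers $g_i+\lambda$ is at least $1/\tau_j$.
3. With $R_0=I$ and $R_j=\hat\lambda_j(G+\hat\lambda_jI)^{-1}$, return $\hat\beta^{R}=(B/K)\sum_{j\ge0}c_jR_jY$.

Step 2 is the de-biasing step. A fixed penalty shrinks by an amount that depends on the unknown spectrum of $\Sigma$. The corrected penalty makes $R_j$ asymptotically unbiased for the prescribed matrix $M_{\tau_j}(\Sigma)$.

For high degree and $p\ll m$, we use the classical unbiased estimator $\hat\beta^F=\frac{m-p-3}{m-2}S^{-1}\hat\delta$.

**The Classifier.** In each case, a new point $x$ receives the sign of $(x-(\bar\mu_++\bar\mu_-)/2)^\top\hat\beta$.

### 3.2 Complexity Analysis

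Algorithm 1 solves $p$ linear programs and one semidefinite program. In Algorithm 2, the numbers $c_j,\tau_j$ depend only on $(K,y,b)$. The remaining cost is dominated by one thin singular value decomposition, which takes $O(m^2p)$ operations.

### 3.3 Convergence Analysis

**Assumption 1.** For a fixed $K>1$, the spectrum of $\Sigma^*$ lies in $[1/K,K]$. The degree of $\Theta^*$ is at most $d$, where $0\le d\le p-1$.

**Assumption 2.** $|\delta|\le B$, where $0<B^2=O(\max\{1,p/m\})$.

The eigenvalue bound is that of Xiong et al. Assumption 2 replaces their almost sure bound on the data, which they use to bound the means, and it lets $B$ grow. Define

$$\mathcal R_d=\inf_{\hat\beta}\ \sup\ \mathbb E|\hat\beta-\beta^*|^2,$$

where the infimum is over all estimators and the supremum is over all parameters satisfying both assumptions. Limits are taken as $n\to\infty$ with $\log p=n^{o(1)}$. An estimator *attains* a value if its maximal risk is asymptotic to that value. All lower bounds use $\mu_\pm^*=\pm\delta/2$.

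**Theorem 1.** *If $(d+1)^2\log(mp)=o(n)$, then*

$$\mathcal R_d\sim\mathcal R^\circ:=\frac{4K^2B^2p}{4p+KB^2m},$$

*and $\hat\beta^S$ attains this value. The bound $\mathcal R_d\ge(1-o(1))\mathcal R^\circ$ holds for every $d$, even when $\Sigma^*$ is known.*

The proof uses an exponential form of the lower bound of Pinsker [1980].

**Lemma 2.** *Let $h$ be uniform on the unit sphere of $\mathbb R^N$. Let $Z=\sqrt\rho\,h+\xi$, with independent $\xi\sim N(0,I/N)$ and $0\le\rho\le T$. For each $\eta>0$ there is $c=c(\eta,T)>0$ such that, for large $N$, every estimator $\hat h(Z)$ satisfies*

$$\mathbb P\big(|\hat h-h|^2\le(1+\rho)^{-1}-\eta\big)\le e^{-cN}.$$

**Proof.** Let $h_\perp,\hat h_\perp$ be the components orthogonal to $Z$, and let $u$ be the direction of $\hat h_\perp$. Then $|\hat h-h|^2\ge|h_\perp|^2-\langle u,h_\perp\rangle^2$. The variables $\langle h,\xi\rangle$ and $|\xi|^2-1$ concentrate exponentially at zero, so $|h_\perp|^2$ concentrates exponentially at $1/(1+\rho)$. Given $Z$ and $|h_\perp|$, the direction of $h_\perp$ is uniform in $Z^\perp$. Hence $\langle u,h_\perp\rangle$ concentrates exponentially at zero. ∎

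**Proof of Theorem 1.** By Bernstein's inequality, with probability at least $1-1/m$ all entries of $S\Theta^*-I$ and $S-\Sigma^*$ are at most $\lambda$ in absolute value. On this event $\Theta^*e_j$ is feasible. Thus $h=\hat\theta_j-\Theta^*e_j$ satisfies $|h|_1\le2\sqrt{d+1}\,|h|$ and

$$2\lambda|h|_1\ge h^\top Sh\ge|h|^2/K-\lambda|h|_1^2 .$$

Since $(d+1)\lambda\to0$, we get $|h|_1\le16K(d+1)\lambda$. Step 2 at most doubles this bound. The spectral norm of a symmetric matrix is at most its largest column $\ell_1$ norm, so

$$\mathbb E\|\hat\Theta-\Theta^*\|^2\le C(d+1)^2\log(mp)/m .$$

The risk of $\gamma\Theta^*\hat\delta$ is at most $(1-\gamma)^2K^2B^2+4\gamma^2Kp/m=4\gamma Kp/m=\mathcal R^\circ$. By independence and Assumption 2,

$$\mathbb E|\gamma(\hat\Theta-\Theta^*)\hat\delta|^2\le\gamma^2\Big(B^2+\frac{4Kp}m\Big)\mathbb E\|\hat\Theta-\Theta^*\|^2\le C\mathcal R^\circ\,\frac{(d+1)^2\log(mp)}n .$$

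This proves the upper bound.

For the lower bound, take $\Sigma^*=I/K$ and $\delta=\sqrt{4\rho p/(Km)}\,h$, with $h$ uniform on the sphere and $\rho=\min\{T,KmB^2/(4p)\}$. Then $\hat\delta$ is sufficient. Lemma 2 gives risk at least

$$(1-o(1))\frac{4Kp}m\frac\rho{1+\rho}\ge(1-o(1))\frac T{1+T}\mathcal R^\circ .$$

Let $T\to\infty$. ∎

**Theorem 2 (main result).** *Suppose that $d^2\log(ep/n)/n\to\infty$.*

*(a) In the HDLSS regime (1), $\mathcal R_d\sim(B^2/K^2)V^*$, and $\hat\beta^R$ attains this value.*

*(b) If $p=o(m)$ and $B$ is fixed, then $\mathcal R_d\sim K(4+KB^2)\,p/m$, and $\hat\beta^F$ attains this value.*

*In both cases $\mathcal R_d\sim\mathcal R_{p-1}$, the minimax risk without sparsity. Moreover $\lim\mathcal R_d/\mathcal R^\circ>1$ in case (b), and in case (a) when $b>0$.*

The proof rests on three lemmas. Lemma 3 computes the risk of Algorithm 2. Lemma 4 replaces a dense spiked precision matrix by a sparse one. Lemma 5 analyzes the posterior in the spiked model.

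#### The risk of the de-biased ridge estimator

**Lemma 3.** *Under (1), suppose that the spectral distribution of $\Sigma$ tends to $H$ and that its spectral measure at $v$ tends to $\nu$. Then $\mathbb E|\sum_jc_jR_jY-\Theta v|^2$ converges to a limit that is at most $V^*$. If $H=\mathbf 1_1$ and $\nu=\nu^*$, the limit equals $V^*$, and this remains true with $\lambda_j$ in place of $\hat\lambda_j$.*

**Proof.** Write $M_j=M_{\tau_j}$ and

$$Q_{ij}(H)=\frac{\int sM_iM_j\,dH}{1-y\tau_i\tau_j\int s^2M_iM_j\,dH}.$$

The denominator is positive because $\tau_jsM_j(s)<1$ on $[a,1]$. We claim that, in the sense of (2), $R_iR_j$ is equivalent to $m_{ij}(\Sigma)$, where

$$m_{ij}(x)=M_i(x)M_j(x)\big(1+y\tau_i\tau_jxQ_{ij}(H)\big).\tag{6}$$

For $y=0$ this follows from $0\preceq I-R_iR_j\preceq CG$ and $\|\mathbb EG\|\to0$.

Let $y>0$, and put $l_j=\lambda_H(\tau_j)\ge\lambda_j$ for $j\ge1$. Taking $A=I/p$ in (2) gives

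$$\frac1q\sum_i\frac{l_j}{g_i+l_j}\to1-\tau_j\int sM_j\,dH=\tau_jl_j .$$

So the harmonic mean of the $g_i+l_j$ tends to $1/\tau_j$. As a function of the penalty, the harmonic mean has derivative at least one. Hence $\hat\lambda_j\to l_j$ in probability, and we may replace $\hat\lambda_j$ by $l_j$. This proves (6) when one index is zero.

For distinct $i,j\ge1$, the resolvent identity gives $R_iR_j=(l_jR_i-l_iR_j)/(l_j-l_i)$. Then (6) follows from (2) and

$$l_j\tau_j-l_i\tau_i=(\tau_i-\tau_j)\int sM_iM_j\,dH,\qquad l_j-l_i=\frac{\tau_i-\tau_j}{\tau_i\tau_j}\Big(1-y\tau_i\tau_j\int s^2M_iM_j\,dH\Big).$$

For $i=j$, sandwich $R_i^2$ between products in which one penalty is slightly smaller or slightly larger, and use continuity.

Now condition on $G$ and note that $\int s\,m_{ij}\,dH=Q_{ij}(H)$. By bounded convergence, the risk tends to

$$\int\Big(\sqrt b\sum_jc_jM_j-\frac1x\Big)^2d\nu+\sum_{i,j}c_ic_jQ_{ij}(H)\Big(1+by\tau_i\tau_j\int xM_iM_j\,d\nu\Big).\tag{7}$$

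Since $Q_{ij}(H)$ is a ratio of two integrals of positive functions,

$$Q_{ij}(H)\le\max_{a\le s\le1}\big[s^{-1}+y(\tau_i+\tau_j)-y(1-y)\tau_i\tau_js\big]^{-1}=Q_{ij}(\mathbf 1_1).$$

The last equality uses $y\le1$. All $c_j$ are nonnegative. So (7) can only increase if we replace $H$ by $\mathbf 1_1$ and add mass to $\nu$ until it is a probability measure.

For $H=\mathbf 1_1$, the same partial fractions and (4) show that $\int\phi^2dF_x=\sum c_ic_jm_{ij}(x)$. Thus (7) becomes $\int r(\phi,x)\,d\nu$, and Lemma 1 finishes the proof. ∎

#### Transfer to sparse graphs

**Lemma 4.** *Suppose that $d^2\log(ep/n)/n\to\infty$. Put $\varrho=\sqrt{n/m}$, and fix $k$ and $C_0$. There is a sequence $\epsilon_m\to0$ with the following property.*

*Let $U$ be a random $p\times k$ matrix with orthonormal columns, whose rows satisfy $\mathbb E|U_i|^4\le C_0/p^2$. Let $E$ be a deterministic symmetric matrix with $\|E\|\le C_0\varrho$ and $E\succeq-I/2$. Put $\Theta_U=I+UEU^\top$. Let $P$ be the law of $(U,z_1,\dots,z_m)$, where the $z_i$ are independent $N(0,\Theta_U^{-1})$ given $U$.*

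*Then there is a prior on pairs $(U,\Theta)$ under which $\Theta$ has degree at most $d$ and $\|\Theta-\Theta_U\|\le\epsilon_m\varrho$. When the $z_i$ are drawn from $N(0,\Theta^{-1})$, the resulting law $P'$ of $(U,z_1,\dots,z_m)$ satisfies*

$$P'(\mathcal E)\le e^{o(p)}P(\mathcal E)^{1/4}\quad\text{uniformly over events }\mathcal E.\tag{8}$$

**Proof.** *Step 1: construction.* Our assumptions give $d\ge n^{1/2-o(1)}$. Choose $M\to\infty$ so slowly that $M\le\log n$ and

$$u:=M^8n/d^2=o(\log(ep/n)).$$

Obtain $\bar U$ from $U$ by setting to zero the rows with $|U_i|^2>M/p$. Then $\mathbb E\|U-\bar U\|_F^2\le C_0/M$. Draw $U$ conditionally on $\|U-\bar U\|_F\le M^{-1/4}$, an event of probability $1-o(1)$. Fix such a $U$; all bounds below are uniform in it. The matrix $L=\bar UE\bar U^\top$ has rank at most $k$, satisfies $L\succeq-I/2$, and has entries of size at most $CM\varrho/p$.

For each pair $e=\{i,j\}$, draw an independent Bernoulli variable $\xi_e$ with mean $\pi=d/(2p)$. Let $W$ be symmetric with zero diagonal and $W_e=(\xi_e/\pi-1)L_e$. Let $J$ be the diagonal part of $W^2$, and set

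$$\Theta=I+L+W+J .$$

The off-diagonal entries of $\Theta$ are $\xi_eL_e/\pi$. The term $J$ compensates for the change that $W$ causes in the marginal variances. We have

$$\mathbb EW_e=0,\qquad|W_e|\le CM\varrho/d,\qquad\mathbb EW_e^2\le CM^2\varrho^2/(dp).\tag{9}$$

Let $\mathcal G$ be the event that the graph $\{e:\xi_e=1\}$ has degree at most $d$ and that $\|W\|\le\omega:=C_1M\varrho\sqrt{\log p/d}$. For large $C_1$, Chernoff's bound and the matrix Bernstein inequality [Tropp, 2012] give $\mathbb P(\mathcal G)\to1$. Draw $W$ conditionally on $\mathcal G$. Then $\Theta$ has the stated properties, with $\epsilon_m=CM^{-1/4}+2\omega/\varrho$. Note that $\omega/\varrho\le n^{-1/4+o(1)}$, so $m\omega^5\to0$.

*Step 2: the second moment.* Let $\bar P_U$ be the law of the sample when the precision matrix is $\bar\Theta=I+L$. Let $W,W'$ be independent unconditioned copies, and put $A=W+J$, $A'=W'+J'$. A Gaussian integral gives

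$$\int\Big(\frac{dP'_U}{d\bar P_U}\Big)^2d\bar P_U\le4\,\mathbb E\big[e^f;\mathcal G\cap\mathcal G'\big],\qquad f=\frac m2\log\frac{\det(\bar\Theta+A)\det(\bar\Theta+A')}{\det\bar\Theta\,\det(\bar\Theta+A+A')}.\tag{10}$$

Differentiating $\log\det(I+tL+A)$ in $t$, and using the bounded rank of $L$, gives

$$\log\det(I+L+A)=\log\det(I+L)+\log\det(I+A)+O(\varrho\|A\|).$$

So replacing $\bar\Theta$ by $I$ changes $f$ by $O(m\varrho\omega)=o(p)$. After this replacement, the logarithm in (10) equals

$$\operatorname{tr}\big[AA'-A^2A'-AA'^2+A^3A'+AA'^3+A^2A'^2+\tfrac12(AA')^2\big]+O(p\omega^5).$$

Put $N=W^2-J$ and $N'=W'^2-J'$. The matrices $W,W',N,N'$ have zero diagonal. On substituting for $A$ and $A'$, the term $\operatorname{tr}JJ'$ appears with total coefficient $1-2+1=0$. We obtain

$$f=\tfrac m2\big[\Psi(W,W')+\Psi(W',W)\big]+o(p),$$

$$\Psi(W,W')=\operatorname{tr}W\big(\tfrac12W'-W'^2+W'^3-2J'W'\big)+\tfrac12\operatorname{tr}W^2N'+\tfrac14\operatorname{tr}(WW')^2 .$$

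By Cauchy–Schwarz and symmetry, (10) is at most $e^{o(p)}\,\mathbb E[e^{m\Psi(W,W')};\mathcal G\cap\mathcal G']$.

*Step 3: a martingale bound.* Fix $W'$ and order the pairs $e$. The function $\Psi$ is quadratic in $W$, and $N'$ has zero diagonal. Hence

$$\Psi=\sum_eh_eW_e+\tfrac12\sum_eW_e^2W_e'^2,$$

where $h_e$ depends only on $W'$ and on the entries of $W$ that precede $e$. On $\mathcal G\cap\mathcal G'$, $m$ times the last sum is at most $m(CM\varrho/d)^2p\omega^2=o(p)$.

Let $\Gamma_{ij}=|W_{ij}|+|W'_{ij}|$. The form of $\Psi$ gives $|h_e|\le C(\Gamma+\Gamma^2+\Gamma^3)_e$. On $\mathcal G\cap\mathcal G'$, the entries of $\Gamma$ are at most $CM\varrho/d$ and its row sums are at most $CM\varrho$. Therefore

$$\max_e|h_e|\le CM^3\varrho/d,\qquad\sum_eh_e^2\le CM^6\varrho^2p/d.\tag{11}$$

Let $\psi_e(t)=\log\mathbb Ee^{tW_e}$, so that $\psi_e(t)\le t^2\,\mathbb EW_e^2\,e^{C|t|M\varrho/d}$. By successive conditioning, $\exp\sum_e[mh_eW_e-\psi_e(mh_e)]$ has mean one. On $\mathcal G\cap\mathcal G'$, (9) and (11) give

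$$\sum_e\psi_e(mh_e)\le Cn\,u\,e^{Cu}=o(p).$$

For the last equality, write $\Lambda=\log(ep/n)\ge1$ and $u=\eta\Lambda$ with $\eta\to0$. Then $(n/p)ue^{Cu}=\eta\Lambda e^{1-(1-C\eta)\Lambda}=O(\eta)$.

So (10) is $e^{o(p)}$, and Cauchy–Schwarz gives $P'_U(\mathcal E)\le e^{o(p)}\bar P_U(\mathcal E)^{1/2}$.

*Step 4: undoing the truncation.* Use the same Gaussian integral with base matrix $\Theta_U$ and $A=A'=\bar\Theta-\Theta_U$. Here $f\le Cm\|A\|_F^2=o(n)$. Thus $\bar P_U(\mathcal E)\le e^{o(p)}P_U(\mathcal E)^{1/2}$. Combine the two bounds and average over $U$ by Jensen's inequality to obtain (8). ∎

#### The posterior in the spiked model

Inequality (8) transfers only exponentially small probabilities. A bound on the Bayes risk in the dense model is therefore not enough, and we need a concentration statement.

Assume (1). Write $\nu^*=\sum_{j\le k}\alpha_j^2\mathbf 1_{x_j}$, $X=\operatorname{diag}(x_j)$ and $E=X^{-1}-I\succeq0$. Let $U$ be uniform among $p\times k$ matrices with orthonormal columns. Let $P$ denote the model

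$$v=U\alpha,\qquad\Theta=\theta_m(I+UE_mU^\top),\qquad\theta_m=1+2\epsilon_m,\quad E_m=(1-\sqrt{\epsilon_m})E,$$

with $\epsilon_m$ from Lemma 4. Since $\mu_+^*+\mu_-^*=0$, the grand mean supplies one more centered Gaussian vector. We include it in $G$, so that $q=m-1$ and $(G,Y)$ is sufficient. Put $w=UX^{-1}\alpha$ and $\tilde w=\phi(G)Y$.

**Lemma 5.** *For each $\eta>0$ there is $c>0$ such that, for large $m$, every statistic $u$ with $|u|\le1$ satisfies*

$$P(|\langle u,w-\tilde w\rangle|>3\eta)\le e^{-cp}.$$

**Proof.** The event $\|G\|+|Y|\le C$ fails with probability at most $e^{-cp}$. We may therefore set $u=0$ outside it, and we work on this event. Put

$$\varepsilon=\|U^\top GU-yX\|+|U^\top Y-\sqrt b\,\alpha|+o(1),$$

where the deterministic $o(1)$ absorbs $\theta_m-1$, $E_m-E$, $\sqrt{b_m}-\sqrt b$ and $1/p$. Since $q\le p$, Gaussian and Bernstein tail bounds give $P(\varepsilon>t)\le e^{-c_tp}$ for every fixed $t>0$ and large $m$.

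The posterior density of $U$ is proportional to $e^{-p\mathcal H}$, where

$$\mathcal H(U)=\tfrac{\theta_m}2\operatorname{tr}\big[E_mU^\top(G+YY^\top)U\big]-\theta_m\sqrt{b_m}\,Y^\top U(I+E_m)\alpha .$$

Its Euclidean gradient satisfies

$$\nabla\mathcal H=GUE-\sqrt b\,Y\alpha^\top+O(\varepsilon),\qquad U^\top\nabla\mathcal H=y(I-X)-b\alpha\alpha^\top+O(\varepsilon).$$

Define a linear operator on $p\times k$ matrices by

$$\mathcal A(Z)=GZE+Z\big[(1-y)I+yX+b\alpha\alpha^\top\big].$$

It is self-adjoint, and $\mathcal A\succeq a$. With $\tilde U=\mathcal A^{-1}(\sqrt b\,Y\alpha^\top)$, we get

$$\mathcal S:=\nabla\mathcal H-U(\nabla\mathcal H)^\top U+(1-1/p)U=\mathcal A(U-\tilde U)+O(\varepsilon).\tag{12}$$

On the eigenspace of $G$ with eigenvalue $s$, the operator $\mathcal A$ is right multiplication by $\operatorname{diag}(D(s,x_j)/x_j)+b\alpha\alpha^\top$. The Sherman–Morrison formula then gives $\tilde UX^{-1}\alpha=\tilde w$.

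For a fixed $p\times k$ matrix $Z$ and a smooth function $g$, the uniform measure satisfies

$$\int\langle\nabla g,\,Z-UZ^\top U\rangle\,dU=(p-1)\int g\,\langle Z,U\rangle\,dU.\tag{13}$$

To see this, note that the derivative of $g(U)(ZU^\top-UZ^\top)_{ij}$ along rotations of the $(i,j)$ plane has integral zero, and sum over $i<j$.

Take $Z=\mathcal A^{-1}(u\alpha^\top X^{-1})$, which depends only on the data. Then

$$T:=\langle u,w-\tilde w\rangle=\langle Z,\mathcal A(U-\tilde U)\rangle .$$

The quantities $Z$, $T$, $\nabla T$ and $\varepsilon$ are bounded. Apply (13) to $g=e^{\sigma pT-p\mathcal H}$ with $\sigma>0$, and average over the data. This gives

$$\mathbb E\big[\langle Z,\mathcal S\rangle e^{\sigma pT}\big]=\sigma\,\mathbb E\big[\langle\nabla T,Z-UZ^\top U\rangle e^{\sigma pT}\big].$$

By (12), $\mathbb E[(T-C\sigma-C\varepsilon)e^{\sigma pT}]\le0$.

Choose $c'>0$ with $P(C\varepsilon>\eta)\le e^{-c'p}$. Then fix $\sigma$ so small that $C\sigma\le\eta$ and $\sigma\sup|T|\le c'$. It follows that $\mathbb E[(T-2\eta)e^{\sigma pT}]\le C$. Splitting at $T=2\eta$ yields

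$$\eta\,e^{3\eta\sigma p}\,P(T>3\eta)\le C+Ce^{2\eta\sigma p}.$$

The same argument applies to $-u$. ∎

#### Proof of Theorem 2

*(a) Upper bound.* Every sequence of admissible parameters has a subsequence along which the two spectral measures converge. Lemma 3 therefore bounds the maximal risk of $\hat\beta^R$ by $(B^2/K^2)(V^*+o(1))$, for every $d$.

*(a) Lower bound.* Apply Lemma 4 to $I+UE_mU^\top$ with $\varrho=1$, and multiply the resulting sparse matrix by $\theta_m$. Call the product $\Theta$, and call the joint law $P'$. The spectrum of $\Theta$ lies between

$$(1+2\epsilon_m)(1-\epsilon_m)\quad\text{and}\quad(1+2\epsilon_m)\big(a^{-1}-\sqrt{\epsilon_m}(a^{-1}-1)+\epsilon_m\big).$$

For large $m$ it is contained in $[1,1/a]$, so the prior satisfies Assumptions 1 and 2.

Uniformly over the prior, $\|\Theta-I-UEU^\top\|\to0$. Hence $|\Theta v-w|\to0$, and the limiting spectral measures are $H=\mathbf 1_1$ and $\nu=\nu^*$. Lemma 3 gives $\mathbb E'|w-\tilde w|^2\to V^*$.

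Let $\hat w$ be any estimator, and let $u$ be the direction of $\hat w-\tilde w$. Projecting orthogonally to $u$ gives

$$|\hat w-w|^2\ge|w-\tilde w|^2-\langle u,w-\tilde w\rangle^2 .$$

By Lemma 5 and (8), the last term tends to zero in $P'$-probability. It also tends to zero in mean, because $|w|\le1/a$ and $|\tilde w|\le C|Y|$ has bounded fourth moment. Thus $\liminf\mathbb E'|\hat w-\Theta v|^2\ge V^*$.

*(b) Upper bound.* Put $N=m-p-2$ and $\tilde\Theta=\frac{N-1}{m-2}S^{-1}$. The inverse Wishart moments [von Rosen, 1988] are

$$\mathbb E\tilde\Theta=\Theta^*,\qquad\mathbb E\tilde\Theta^2=\frac{(N-1)^2\Theta^{*2}+(N-1)(\operatorname{tr}\Theta^*)\Theta^*}{N(N-3)} .$$

The risk of $\hat\beta^F$ is therefore

$$\delta^\top(\mathbb E\tilde\Theta^2-\Theta^{*2})\delta+\frac4m\operatorname{tr}(\Sigma^*\mathbb E\tilde\Theta^2).\tag{14}$$

Uniformly over the class, this is asymptotic to $(4+\delta^\top\Theta^*\delta)\operatorname{tr}\Theta^*/m$, which is at most $K(4+KB^2)p/m$.

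*(b) Lower bound.* Now $\varrho=\sqrt{p/m}\to0$. Fix $\theta\in(1/K,K)$, $0<\Delta<\sqrt\theta B$ and $t>0$. Let $e=p^{-1/2}(1,\dots,1)^\top$, let $\Pi$ be the projection on $e^\perp$, and let $h$ be a uniform unit vector in $e^\perp$. Multiply the data by $\sqrt\theta$. For the rescaled data take $U=[e,h]$ and

$$\Theta_U=I+t\varrho\Delta(he^\top+eh^\top),\qquad\delta_U=\Delta e+4t\varrho h .$$

Then $\Pi\Theta_U\delta_U=t\varrho(4+\Delta^2)h$.

The variables $g_i=e^\top x_i-\ell_i\Delta/2$ are independent $N(0,(1-t^2\varrho^2\Delta^2)^{-1})$, and they are independent of $h$. Put $r_i=2\ell_i-\Delta g_i$. Given $h$ and the $g_i$, the vectors $\Pi x_i$ are independent $N(t\varrho r_ih,\Pi)$.

By sufficiency, this is the model of Lemma 2 in dimension $p-1$, with $\rho=t^2\varrho^2\sum r_i^2/(p-1)$. This $\rho$ concentrates at $\rho_0=t^2(4+\Delta^2)$, exponentially in $m$. So for every estimator $\hat h$ and every $\eta>0$,

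$$P\big(|\hat h-h|^2\le(1+\rho_0)^{-1}-\eta\big)\le e^{-cp}.$$

By Lemma 4, the same event has vanishing probability under a prior on matrices $\Theta$ of degree at most $d$ with $\|\Theta-\Theta_U\|=o(\varrho)$. For large $m$, the original parameters $\theta\Theta$ and $\delta_U/\sqrt\theta$ are admissible, and

$$\Pi\beta^*=\sqrt\theta\,t\varrho(4+\Delta^2)h+o(\varrho).$$

Any estimator of $\beta^*$ thus yields an estimator of $h$, and

$$\liminf\frac mp\,\mathcal R_d\ge\theta(4+\Delta^2)\frac{\rho_0}{1+\rho_0}.$$

Let $t\to\infty$, $\Delta^2\uparrow\theta B^2$ and $\theta\uparrow K$.

*The last assertions.* Neither upper bound uses $d$, so $\mathcal R_d\sim\mathcal R_{p-1}$. In case (b), $\mathcal R_d/\mathcal R^\circ\to1+KB^2/4$.

In case (a), $(K^2/B^2)\mathcal R^\circ\to1/(a(a+b))$. Also $D(s,a)>a^2$ for $F$-almost every $s$. For $b>0$ this gives

$$V^*\ge V(\mathbf 1_a)=\frac1{a^2}\int\frac{D(s,a)}{D(s,a)+ab}\,dF_a(s)>\frac1{a(a+b)} .\qquad∎$$

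**Remark 1.** For fixed $B$ and every $d$, we have $\mathcal R_d\asymp\min\{1,p/m\}$. The lower bound is in Theorem 1. The upper bound follows from (14) when $p\le m/2$, and from the zero estimator otherwise. So the logarithm in the rate $\sqrt{p\log p/m}$ of Xiong et al. [2018, Remark 2] is unnecessary. In the text available to us, the display in their Theorem 2 omits the factor $p$. By Lemma 2, no estimator achieves that dimension-free rate, even in probability.

**Remark 2.** If $p\ge m^{1+\epsilon}$, then $\log(mp)\asymp\log(ep/n)\asymp\log p$, and the two theorems meet at $d\asymp\sqrt{m/\log p}$. In general their conditions on $d$ differ by a factor of order at most $\sqrt{\log(mp)}$. The threshold is far below $m/\log p$, the usual sparsity limit for estimating one row of $\Theta^*$.

## 4 Closed-Form Examples

When $p\gg m$ we have $F=\mathbf 1_0$, and

$$V(\nu)=\int x^{-2}d\nu-\frac b{1+b}\Big(\int x^{-1}d\nu\Big)^2 .$$

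Put $\kappa=K^2$. For a given mean $\vartheta=\int x^{-1}d\nu$, the largest second moment is $(1+\kappa)\vartheta-\kappa$. Maximizing over $\vartheta\in[1,\kappa]$ gives

$$V^*=\begin{cases}\dfrac{\kappa^2}{1+b},&b\le\dfrac{\kappa+1}{\kappa-1},\\[2ex]\dfrac{(\kappa-1)^2}4+\dfrac{(\kappa+1)^2}{4b},&\text{otherwise.}\end{cases}$$

The corresponding low-degree value is $\kappa^2/(1+\kappa b)$. The table evaluates these formulas for $\lim K^2\mathcal R_d/B^2$ at $K=2$.

| | $b=1$ | $b=4$ | $b\to\infty$ |
|---|---|---|---|
| Low degree (Theorem 1) | 3.20 | 0.94 | 0 |
| High degree (Theorem 2) | 8.00 | 3.81 | 2.25 |

A strong mean signal removes the normalized error at low degree, but leaves a positive floor at high degree.

## 5 Related Work and Discussion

The model and the loss are those of Xiong et al. [2018]. The minimax results of Cai and Zhang [2019] and Fan et al. [2019] for $\beta^*$ assume that this vector is sparse, and they hold up to constants. The scale $d\sqrt{\log p/m}$ is familiar from spectral-norm estimation of $\Theta^*$ [Sun and Zhang, 2013; Cai et al., 2016]. Theorem 1 combines that known rate with Pinsker shrinkage. The main new content is Theorem 2: beyond this scale, the sparse class has the same exact risk as the unrestricted class.

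Dicker [2016] proved that ridge regression is asymptotically minimax for isotropic designs. Dobriban and Wager [2018] and Lolas [2020] analyzed spectral regularization of FLD with random means. The closest work to Section 2.3 is Lecoiu et al. [2026]. They use spiked Marchenko–Pastur measures to find a rational filter that is optimal among spectral shrinkage estimators in regression. Our lower bound concerns all estimators, over a class that is not rotation invariant.

Several devices are borrowed. Correcting a ridge penalty to remove bias appears in Dereziński et al. [2020]. Random sampling of matrix entries is due to Achlioptas and McSherry [2007]. Lemma 4 uses the second-moment method [Ingster and Suslina, 2003]. The exponential test function in Lemma 5 follows the idea of Chatterjee [2007].

**Discussion and Future Work.** We do not determine the constant for degrees between the two phases, or at high degree when $p/m$ tends to a limit in $(0,1)$. For fixed $B$, Remark 1 gives the order in those cases. Algorithms 1 and 2 use $K$ and $B$, and adaptation to them is not addressed here.

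## 6 Conclusion

We determined the exact minimax $\ell_2$ risk for Fisher's projection vector under a sparse precision matrix, on both sides of a threshold in the degree. Below the threshold, sparsity is as useful as knowing the covariance matrix. Above it, sparsity gives no first-order gain in the worst case, and de-biased estimators that ignore the graph are optimal.
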